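# TUNING BY AN ESTIMATED GENERALIZATION ERROR: A COUNTEREXAMPLE AND A SHORT OPTIMALITY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** A classifier may be tuned by minimizing a data perturbation estimate of its generalization error. The main theorem of Wang and Shen (2006) asserts that such tuning is asymptotically optimal for general classifiers, with random or fixed inputs. This article shows that the theorem is false as stated, so no proof of it at full strength exists. Both of its conclusions fail, in both designs, for a pair of classifiers that meets all of its assumptions. We then give a short proof of a corrected theorem, with a finite-sample bound, for any number of classes. It needs one further assumption, which we verify for linear margin classifiers and, with fixed inputs, for nearest neighbor rules. Gaussian kernel support vector machines are treated separately.

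*Key words and phrases:* Covariance penalty, data perturbation, monotonicity, oracle inequality, stability.

## 1. Introduction

An estimate of the generalization error is most often used to choose among classifiers. Wang and Shen (2006), hereafter WS, proposed an estimate that adds two terms to the training error: a covariance penalty and a correction for random inputs. Both are computed by perturbing the data. Their Theorem 2 states that the minimizer of this estimate performs asymptotically as well as the best candidate.

The proof in WS argues that the estimate is asymptotically unbiased at each fixed value of the tuning parameter. Its last display then applies this at the selected value, which depends on the data. The bias overlooked in that step was named *excess optimism* by Tibshirani and Rosset (2019), who studied it for Stein's unbiased risk estimate. In regression, the effect of selection has been controlled for linear smoothers by Li (1987) and for Lipschitz estimators by Bellec and Zhang (2021). Rosset and Tibshirani (2020) analyzed the further error caused by random inputs. We know of no earlier counterexample to the theorem of WS, and of no corrected proof.

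In this article we show that the gap cannot be closed under the original assumptions, and we close it under an additional one. Both results rest on an explicit formula for the estimate as the perturbation vanishes. For two classes, its penalty is the "Steinian" of Efron (2004). This penalty can be negative, and can then favor an inferior classifier. For margin classifiers it is never negative, and optimality follows in a few lines.

Section 2 recalls the estimate and derives the formula. Section 3 states the counterexample and the corrected theorem. Section 4 gives applications and examines the assumptions, and Section 5 is a summary. Proofs are in the Appendix.

## 2. Estimating Generalization Error

The sample is $(X_i,Y_i)_{i=1}^n$, with $X_i\in\mathbb R^d$ and $Y_i\in\{0,\dots,k-1\}$. Put $X^n=(X_i)_{i=1}^n$, $p_{ij}=P(Y_i=j\mid X_i)$ and $p_i=(p_{ij})_j$. With *random inputs*, the sample and a test pair $(X,Y)$ are independent and identically distributed. With *fixed inputs*, $X^n$ is nonrandom, the labels are independent, and the test input is drawn uniformly from $X^n$ and given a fresh label.

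A classifier $\phi$ has generalization, training and in-sample errors

$$GE(\phi)=P(Y\ne\phi(X)),\quad EGE(\phi)=\frac1n\sum_i I(Y_i\ne\phi(X_i)),\quad IE(\phi)=\frac1n\sum_i\big(1-p_{i,\phi(X_i)}\big).$$

For fixed inputs, $IE=GE$. Each candidate $\hat\phi_C$ is a function of the sample, and $C$ ranges over a nonrandom set that may depend on $n$. We write $GE_C$ for $GE(\hat\phi_C)$, and likewise for the other errors. Minimizers are assumed to exist, and they and all suprema are assumed measurable.

### 2.1. Motivation: Binary case

Let $k=2$. The function of $X^n$ closest in $L_2$ to $GE_C-EGE_C$ is its conditional mean. Since $IE_C-EGE_C=n^{-1}\sum_i(Y_i-p_{i1})(2\hat\phi_C(X_i)-1)$, this mean is

$$\frac2n\sum_i\mathrm{Cov}(Y_i,\hat\phi_C(X_i)\mid X^n)+E(GE_C-IE_C\mid X^n).\tag{1}$$

The identity $P(Y\neq u\mid X)=(E(Y\mid X)-u)^2+\mathrm{Var}(Y\mid X)$, for $u\in\{0,1\}$, splits the last term into two parts, which WS call $D_{1n}$ and $D_{2n}$. This proves their Theorem 1, which is unaffected by what follows. As $D_{2n}$ does not involve $C$, only the covariances and $D_{1n}$ are estimated.

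### 2.2. Estimation

Take $0<\tau<1$ and initial class probability estimates $\hat p_{ij}(\cdot)\in(0,1)$. Independently for each $i$, obtain $X_i^*$ by replacing $X_i$, with probability $\tau$, by a draw from the empirical distribution of $X^n$. Then obtain $Y_i^*$ by replacing $Y_i$, with probability $\tau$, by a draw from $(\hat p_{ij}(X_i^*))_j$.

Let $\hat\phi_C^*$ and $\hat p_{ij}^*$ be the classifier and the probability estimates refitted to the perturbed sample, and let $\phi_j^*=I(\hat\phi_C^*=j)$. Starred moments are taken over the perturbed labels only. The criterion (15) of WS is

$$\widehat{CGE}_C=EGE_C+\frac1n\sum_{i,j}\frac{\mathrm{Cov}^*\big(I(Y_i^*=j),\phi_j^*(X_i^*)\big)}{K\big(I(Y_i=j),\hat p_{ij}(X_i^*)\big)}+\widehat D_C,\tag{2}$$

where $K(z,q)=\tau+\tau(1-\tau)(z-q)^2/\{q(1-q)\}$ and

$$\widehat D_C=\frac1{2n}\sum_{i,j}E^*\Big\{\big(\hat p_{ij}(X_i)-\phi_j^*(X_i)\big)^2-\big(\hat p_{ij}^*(X_i^*)-\phi_j^*(X_i^*)\big)^2\Big\}.$$

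For fixed inputs, $X_i^*=X_i$ and $\widehat D_C$ is omitted. Throughout, $\hat C$ minimizes (2).

### 2.3. Small perturbations

Let $a_i(l)$ be the prediction of $\hat\phi_C$ at $X_i$ when $Y_i$ is set to $l$ and the rest of the sample is kept. The map $a_i$ depends on $C$ but not on $Y_i$. Put $\Delta_{ij}(l)=I(a_i(j)=j)-I(a_i(l)=j)$ and, for a probability vector $q$,

$$g_{ij}(q)=\begin{cases}q_j(1-q_j)\Delta_{ij}(Y_i),&j\ne Y_i,\\ q_j\sum_l q_l\Delta_{ij}(l),&j=Y_i.\end{cases}$$

With $\hat p_i=(\hat p_{ij}(X_i))_j$, define

$$S_C=EGE_C+\frac1n\sum_{i,j}g_{ij}(\hat p_i).$$

For two classes this reads

$$S_C=EGE_C+\frac2n\sum_i\hat p_{i0}(X_i)\hat p_{i1}(X_i)\Delta_i,\qquad \Delta_i=a_i(1)-a_i(0).\tag{3}$$

Finally, let $\delta_n=n^{-1}\sum_i\|\hat p_i-p_i\|_1$ and

$$W_i=I(a_i(Y_i)=Y_i)-p_{i,a_i(Y_i)}-\sum_jg_{ij}(p_i),\qquad \overline W_C=\frac1n\sum_iW_i.$$

**Lemma 1.** (a) *We have $|\widehat{CGE}_C-EGE_C|\le k$, and $R=\sup_C|\widehat{CGE}_C-S_C|$ satisfies $E(R)\le2kn\tau$.*

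(b) *Each $W_i$ satisfies $|W_i|\le 2$ and has mean zero given $X^n$ and the labels other than $Y_i$. Moreover, $|IE_C-S_C-\overline W_C|\le2\delta_n$.*

Thus the correction for random inputs disappears as $\tau\to0^+$, and what remains estimates the in-sample error.

## 3. Theory

Write $r_n=\inf_CE(GE_C)$. The assumptions of WS are the following.

(C.1): (Integrability) $E\sup_{\tau<\tau_0}|\widehat{CGE}_C-EGE_C|<\infty$ for some $\tau_0>0$.

(C.2): (Loss and risk) $\rho_n=\sup_C|GE_C/E(GE_C)-1|\to0$ in probability.

(C.3): (Consistent initial estimates) $E(\delta_n)\to0$.

(C.4): (Positive error) $\liminf_nr_n>0$.

By Lemma 1, (C.1) always holds. WS state (C.3) as pointwise convergence and use it at the sample points; we use the averaged form. We also read (C.4) as uniform in $n$. The counterexample does not depend on these readings, since it allows $\hat p_i=p_i$ and has $r_n=1/3$ for large $n$.

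Write $\operatorname{Lim}T_{n,\tau}=t$ if $\lim_{n\to\infty}\limsup_{\tau\to0^+}P(|T_{n,\tau}-t|>\eta)=0$ for all $\eta>0$. This is the iterated limit of WS, except that the inner limit need not exist, which allows for ties in $S_C$. Their Theorem 2 asserts that (C.1), (C.3) and (C.4) imply

$$\operatorname{Lim}\ E(GE_{\hat C})/r_n=1,\tag{4}$$

and that adding (C.2) gives

$$\operatorname{Lim}\ GE_{\hat C}\big/\inf_CGE_C=1.\tag{5}$$

**Theorem 1.** *Let $k=2$ and $P(Y=1\mid X)\equiv2/3$. Let the inputs be either random and uniform on $\{0,1\}$, or fixed with $X_i=i\bmod2$. With $M=\#\{i:Y_i=X_i\}$, take the two candidates*

$$\hat\phi_1(x)=1,\qquad \hat\phi_2(x)=\begin{cases}x,&\text{if 3 divides }M,\\1-x,&\text{otherwise.}\end{cases}$$

*Use any initial estimates satisfying* (C.3), *for instance the true probabilities. Then* (C.1)–(C.4) *hold, but* (4) *and* (5) *are both false. In particular, $\operatorname{Lim}E(GE_{\hat C})/r_n=7/6$.*

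Some restriction on the candidates is therefore needed. Call $\hat\phi_C$ *monotone* if $a_i(l)=j$ always implies $a_i(j)=j$. In words, a training point assigned to class $j$ stays there when its own label is changed to $j$.

Let $(Y_i')$ be a copy of the labels, independent of them given $X^n$. Let $a_h^{(i)}$ be the map $a_h$ computed with $Y_i'$ in place of $Y_i$. Sensitivity to the labels of other points is measured by

$$\beta_C=n^{-2}\sum_{h\ne i}P\big(a_h\ne a_h^{(i)}\big),$$

where the sum runs over ordered pairs. Either of the following assumptions suffices.

(C.5): (Monotonicity and uniform convergence) Every $\hat\phi_C$ is monotone and lies in a nonrandom class $\mathcal F_n$ for which $\epsilon_n=E\sup_{\phi\in\mathcal F_n}|EGE(\phi)-GE(\phi)|\to0$.

(C.6): (Stability) The inputs are fixed, $C$ ranges over a finite grid, and $\epsilon_n=\{\sum_C(n^{-1}+2\beta_C)\}^{1/2}\to0$.

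The proof in WS also invokes uniform convergence, although it is not among their assumptions.

**Theorem 2.** *For $k$-class classification, under* (C.5) *or* (C.6) *with the corresponding $\epsilon_n$,*

$$E(GE_{\hat C})\le r_n+2\epsilon_n+4E(\delta_n)+4kn\tau\qquad\text{for all }n\text{ and }\tau.\tag{6}$$

*Hence, under* (C.3) *and* (C.4),

$$\limsup_{n\to\infty}\ \limsup_{\tau\to0^+}\ E(GE_{\hat C})/r_n\le1.\tag{7}$$

*If* (C.2) *holds as well, then* (4) *and* (5) *hold.*

Without (C.2), the inequality in (7) can be strict; see Example 2.

## 4. Examples

### 4.1. Selection of tuning parameters

Code two classes as $y_i=\pm1$. For $C>0$, let $\hat f_C$ minimize

$$C\sum_iL(y_if(X_i))+\tfrac12J(f)\tag{8}$$

over a set of functions, where neither the set nor $J$ depends on the labels.

**Proposition 1.** *Suppose $L(-t)-L(t)$ is strictly increasing, as it is for the hinge and logistic losses. Then the following rules are monotone: the sign of $\hat f_C$; the sign of a fixed nonnegative combination of such fits; and the $k$-class one-versus-rest rule, with ties broken in a fixed order. If the fitted functions are affine, then* (C.5) *holds with $\epsilon_n=O\big(k\sqrt{d\log n/n}\big)$.*

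Theorem 2 therefore covers the linear support vector machine (SVM), the 1-norm SVM and penalized logistic regression, in both designs and for any range of $C$.

Under (C.5), minimizing the training error alone would also be asymptotically optimal. Under (C.6), the penalty can be essential. Take distinct fixed inputs, and let $\hat\phi_C$ vote among the $C$ nearest neighbors, with distance ties broken by index. Then $C=1$ always has training error zero. Each $a_h$ involves at most $C$ labels, so $\beta_C\le C/n$. Thus (C.6) holds on the grid $\{1,\dots,N_n\}$ whenever $N_n=o(\sqrt n)$.

The experiments in WS also use the Gaussian kernel SVM over a compact range of $C$. In the binary case, (4) and (5) hold for it because all candidates are consistent at once. The next result is a uniform version of a standard consistency argument; see Steinwart and Christmann (2008).

**Proposition 2.** *Let $k=2$ and let the inputs be random. In* (8), *take the hinge loss, let $J$ be the squared norm in the Hilbert space of a fixed Gaussian kernel, and let $C\in[c_0,c_1]\subset(0,\infty)$. Then $E\sup_CGE_C$ tends to the Bayes error. Hence, under* (C.4), *both* (4) *and* (5) *hold however $C$ is selected.*

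### 4.2. Role of the assumptions

The two candidates in Theorem 1 take values in a class of three functions. So monotonicity cannot be dropped from (C.5), nor can the $\beta_C$ be dropped from (C.6). The next example shows that uniform convergence cannot be dropped from (C.5), nor fixed inputs from (C.6). It also refutes (4) and (5) for a standard classifier.

**Example 1.** Let $X$ be uniform on $[0,1]$, with $P(Y=1\mid X)=0.9$ on $[0,3/4]$ and $0.1$ elsewhere, so that $P(Y=1)=0.7$. For $C\in\{1,n^3\}$, let $\hat\phi_C$ be the histogram rule with $C$ equal cells. It predicts 1 exactly in the cells containing more ones than zeros, and is monotone. Assume (C.3).

For $C=1$, with probability tending to one, the rule is the constant 1 and remains so after any two labels are changed. On this event $GE_1=0.3$ and all $\Delta_i=0$, so $S_1\to0.3$ in probability.

For $C=n^3$, with probability at least $1-1/n$, no two inputs share a cell. On this event $a_i(l)=l$ whatever the other labels are, so (3) gives $S_C\to2(0.9)(0.1)=0.18$ in probability. But this rule predicts 0 outside a set of measure at most $n^{-2}$, so $|GE_C-0.7|\le n^{-2}$.

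Thus (C.1)–(C.4) hold, and $\beta_C\to0$ for both candidates. By Lemma 1(a), the finer histogram is selected in the limit, and the ratios in (4) and (5) both tend to $7/3$.

**Example 2.** In the random design of Theorem 1, take the constant classifiers $\hat\phi_C\equiv I(X_1=C)$, $C\in\{0,1\}$, and the true probabilities as initial estimates. Then (C.1) and (C.3)–(C.5) hold, $r_n=1/2$, and $S_C=EGE_C$. One candidate is always the constant 1, and it is selected in the limit. The ratio in (4) therefore tends to $2/3$.

## 5. Summary and Discussions

The optimality theorem of WS does not hold at its stated strength, for two separate reasons. An estimate that is unbiased for every candidate can fluctuate enough to mislead the selection, as in Theorem 1. In addition, the correction for random inputs vanishes in the limit that the theorem takes, as in Example 1.

Theorem 2 recovers both conclusions when (C.5) or (C.6) is added to the original assumptions. These conditions are sufficient; we do not claim that they are necessary. Like the original statement, Theorem 2 concerns vanishing $\tau$. It says nothing about the value $\tau=0.5$ used in the simulations of WS, and our counterexamples do not contradict those simulations.

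## Appendix

**Proof of Lemma 1.** Since $\Delta_{ij}(j)=0$, we have $|g_{ij}(q)|\le q_j(1-q_j)$.

(a) Let $q_l=\hat p_{il}(X_i^*)$. The indicator $I(Y_i^*=j)$ has starred variance $q_j(1-q_j)K(I(Y_i=j),q_j)$. For any indicator $Z$,

$$\mathrm{Cov}(Z,U)=\mathrm{Var}(Z)\{E(U\mid Z=1)-E(U\mid Z=0)\}.$$

So the $(i,j)$ summand in (2) equals

$$q_j(1-q_j)\big\{E^*(\phi_j^*(X_i^*)\mid Y_i^*=j)-E^*(\phi_j^*(X_i^*)\mid Y_i^*\ne j)\big\}.\tag{9}$$

This is at most $1/4$ in absolute value, and $|\widehat D_C|\le k/2$. The first bound follows, as does $R\le k$.

Suppose that no input is changed, which fails with probability at most $n\tau$. Then $\hat\phi_C^*(X_i)=a_i(Y_i^*)$ unless some other label is changed. That event is independent of $Y_i^*$ and has probability at most $(n-1)\tau$.

Now condition on $Y_i^*\ne j$. If $Y_i=j$, then $Y_i^*$ equals $l\ne j$ with probability $q_l/(1-q_j)$. If $Y_i\ne j$, then $Y_i^*=Y_i$ with probability at least $1-\tau$. In both cases (9) is within $\frac14\cdot2n\tau$ of $g_{ij}(\hat p_i)$. The integrand of $\widehat D_C$ vanishes when no label is changed, so $|\widehat D_C|\le kn\tau/2$. Thus $R\le kn\tau$ when no input is changed, and $E(R)\le2kn\tau$.

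(b) The bound on $g_{ij}$ gives $|W_i|\le2$. Condition on $X^n$ and the other labels, which fixes $a_i$, and drop the index $i$. With $v_j=\sum_lp_l\Delta_j(l)$,

$$Eg_j(p)=p_j(1-p_j)v_j+p_j^2v_j=p_jv_j,\qquad \sum_jp_jv_j=P(a(Y)=Y)-E\,p_{a(Y)}.$$

So $W_i$ has conditional mean zero. Finally,

$$IE_C-S_C-\overline W_C=\frac1n\sum_{i,j}\{g_{ij}(p_i)-g_{ij}(\hat p_i)\}.$$

Here $|g_j(p)-g_j(q)|$ is at most $|p_j-q_j|$ for $j\ne Y$, and at most $|p_j-q_j|+\|p-q\|_1$ for $j=Y$. Summing gives the bound $2\delta_n$. ∎

**Proof of Theorem 1.** We have $GE_1=1/3$ and, for every sample, $GE_2=1/2+O(1/n)$. Thus (C.2) and (C.4) hold, and Lemma 1 gives (C.1). Also $S_1=EGE_1\to1/3$ in probability.

In both designs, $M$ is a sum of independent indicators with means in $[1/3,2/3]$, and $M/n\to1/2$ in probability. Let $\omega$ be a nonreal cube root of unity. An indicator with mean $s$ contributes to $E\omega^M$ a factor of squared modulus $1-3s(1-s)\le1/3$. So $E\omega^M\to0$, and each residue of $M$ modulo 3 has limiting probability $1/3$.

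Flipping $Y_i$ lowers $M$ by one if $Y_i=X_i$, and raises it by one otherwise. If the flip leaves $\hat\phi_2$ unchanged, then $\Delta_i=0$. Otherwise $\Delta_i$ is $+1$ or $-1$, according as the $i$th point is classified correctly or not before the flip. The training error is $M/n$ or $1-M/n$. By (3) and (C.3),

$$S_2=\frac12+\frac4{9n}\sum_i\Delta_i+o_p(1),$$

which gives the following table.

| $M\bmod3$ | $\hat\phi_2(x)$ | $\Delta_i$ if $Y_i=X_i$ | $\Delta_i$ if $Y_i\ne X_i$ | $S_2$, up to $o_p(1)$ |
|:-:|:-:|:-:|:-:|:-:|
| 0 | $x$ | $+1$ | $-1$ | $1/2$ |
| 1 | $1-x$ | $-1$ | $0$ | $5/18$ |
| 2 | $1-x$ | $0$ | $+1$ | $13/18$ |

The middle value is below $1/3$ and the other two are above it. By Lemma 1(a), $\operatorname{Lim}P(\hat C=2)=1/3$. On the event $\hat C=2$, the ratio in (5) is $3/2+O(1/n)$, so (5) fails. The ratio in (4) tends to $\frac23+\frac13\cdot\frac32=\frac76$. ∎

**Proof of Theorem 2.** Fix $C$. By the definition of $\hat C$, $S_{\hat C}\le S_C+2R$. Lemma 1 then gives

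$$E(GE_{\hat C})\le E(IE_C)+E(GE_{\hat C}-S_{\hat C})+2E(\delta_n)+4kn\tau.\tag{10}$$

This is the comparison used in Theorem 1 of Tibshirani and Rosset (2019). It remains to bound the first two terms.

*Under* (C.5). Monotonicity makes every $\Delta_{ij}(l)$ nonnegative. Hence $S_{\hat C}\ge EGE_{\hat C}$, and the second term is at most $\epsilon_n$. The first term is the expected error of $\hat\phi_C$ on $(X_i,Y_i')_{i=1}^n$. This sample has the same law as the original one, and $\hat\phi_C\in\mathcal F_n$. So the first term is at most $E(GE_C)+\epsilon_n$.

*Under* (C.6). The first term equals $E(GE_C)$. For the second, we use the second moment argument that Rogers and Wagner (1978) and Devroye and Wagner (1979) developed for leave-one-out estimates. For $h\ne i$, let $W_h^{(i)}$ be $W_h$ with $a_h^{(i)}$ in place of $a_h$. It does not involve $Y_i$, so $E(W_iW_h^{(i)})=0$ by Lemma 1(b). Therefore

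$$E(W_iW_h)=E\{W_i(W_h-W_h^{(i)})\}\le8P\big(a_h\ne a_h^{(i)}\big).$$

Thus $E(\overline W_C^2)\le4/n+8\beta_C$ for every $C$. Summing over the grid gives $E\max_C|\overline W_C|\le2\epsilon_n$. By Lemma 1(b), the second term is at most $2\epsilon_n+2E(\delta_n)$.

In either case, taking the infimum over $C$ in (10) gives (6), and (7) follows.

Now assume (C.2), and let $m_n=\inf_CGE_C$. Then $|m_n-r_n|\le\min(\rho_n,1)$, so $E|m_n-r_n|\to0$. The variable $GE_{\hat C}-m_n$ is nonnegative, so (6) gives $\operatorname{Lim}E|GE_{\hat C}-m_n|=0$. Both (4) and (5) now follow from (C.4) and Markov's inequality. ∎

The two propositions use the following form of the inequality of Vapnik and Chervonenkis (1971); see Boucheron, Bousquet and Lugosi (2005, Section 3). Let $P_n$ be the empirical measure of $n$ independent observations. If a class $\mathcal A$ picks out at most $N$ subsets of any $n$ points, then

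$$E\sup_{A\in\mathcal A}|P_n(A)-EP_n(A)|\le2\sqrt{2\log(2N)/n}.\tag{11}$$

For half-spaces in $\mathbb R^v$, one may take $N=(n+1)^{v+1}$.

**Proof of Proposition 1.** We use the usual exchange argument of monotone comparative statics (Topkis (1978)). Let $f_+$ and $f_-$ be the fits with $y_i=+1$ and $y_i=-1$. Each is at least as good as the other for its own objective. Adding these two inequalities cancels everything except the $i$th losses, and leaves

$$L(-f_-(X_i))-L(f_-(X_i))\le L(-f_+(X_i))-L(f_+(X_i)).$$

Hence $f_-(X_i)\le f_+(X_i)$. Nonnegative combinations preserve this inequality. For one-versus-rest, changing $Y_i$ from $l$ to $j$ cannot lower the $j$th score at $X_i$, cannot raise the $l$th, and leaves the others unchanged. So all three rules are monotone.

A rule built from affine scores is determined by at most $k^2$ half-spaces. Applying (11) to the sets $\{(x,y):y\ne\phi(x)\}$, with $N=(n+1)^{k^2(d+1)}$, gives the bound on $\epsilon_n$. ∎

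**Proof of Proposition 2.** Comparison with $f=0$ in (8) puts every $\hat f_C$ in the ball $B_n=\{f:\|f\|^2\le2c_1n\}$. Write the kernel as

$$e^{-\|x\|^2/\sigma^2}e^{-\|x'\|^2/\sigma^2}\sum_{s\ge0}\frac{(2\langle x,x'\rangle/\sigma^2)^s}{s!}.$$

Let $\tilde f$ be the corresponding expansion of $f$, truncated at degree $s_n=\lceil\log n\rceil$. The functions $\tilde f$ lie in a vector space of dimension at most $(s_n+1)^d$. For fixed $T$, $f\in B_n$ and $\|x\|\le T$, the Cauchy–Schwarz inequality gives

$$|f(x)-\tilde f(x)|^2\le2c_1n\sum_{s>s_n}\frac{(2T^2/\sigma^2)^s}{s!}\to0.$$

Let $\ell(u)=\min\{2,(1-u)_+\}=\int_{-1}^1I(u<t)\,dt$. The sets $\{y\tilde f(x)<t\}$ are half-spaces in at most $(s_n+1)^d$ features of $(x,y)$. So (11) gives $E\sup_{f\in B_n}|(P_n-P)\ell(y\tilde f)|\to0$. Since $\ell$ is Lipschitz with values in $[0,2]$,

$$\limsup_nE\sup_{f\in B_n}|(P_n-P)\ell(yf)|\le4P(\|X\|>T).$$

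As $T$ is arbitrary, the left side is zero.

For any fixed $f_0$ in the Hilbert space, (8) gives $P_n\ell(y\hat f_C)\le P_n(1-yf_0)_++\|f_0\|^2/(2c_0n)$ for all $C$. The Gaussian Hilbert space is dense in $L_1$ of every finite Borel measure on $\mathbb R^d$ (Steinwart and Christmann (2008, Theorem 4.63)). The Bayes rule has hinge risk $2b$, where $b$ is the Bayes error. Letting $f_0$ approximate that rule yields

$$\limsup_nE\sup_CP\ell(y\hat f_C)\le2b.$$

Finally, let $\mu(x)=E(y\mid X=x)$, and let $\bar f$ be $f$ clipped to $[-1,1]$. As in Zhang (2004),

$$P\ell(yf)-2b=E(|\mu|-\mu\bar f)\ge E\{|\mu|I(\mu f\le0)\}\ge GE(\operatorname{Sign}f)-b\ge0.$$

Hence $E\sup_CGE_C\to b$. In particular $r_n\to b$, so $b>0$ under (C.4). Since every $GE_C$ is at least $b$, both (4) and (5) follow. ∎
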